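\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newcommand{\bs}{\boldsymbol}
\newcommand{\vb}{\vspace{3.2mm}}
\newcommand{\vt}{\vartheta}
\newcommand{\E}{{\mathbb E}}
\newcommand{\e}{{\rm e}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[A short proof of stability under multiplicative transitions]
{A short proof of stability for networks of\\ infinite-server queues with multiplicative transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns a finite Markovian network of infinite-server queues, modulated by a finite irreducible Markov chain, whose population vector is from time to time multiplied by a nonnegative integer matrix. Fiems, Mandjes and Patch showed that the network is ergodic if the matrix governing its first moments has negative spectral abscissa. We give a short proof of this result. Under the same condition we write down a function, affine in the population up to a bounded exponential correction, whose drift is at most $-1$ in every state but one. That state is thus reached in finite mean time from everywhere, and ergodicity follows. The proof needs no moment equations, no skeleton chain, and no irreducibility of the network.

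\vb

\noindent
{\sc Keywords.} Infinite-server networks $\circ$ multiplicative transitions $\circ$ ergodicity $\circ$ Lyapunov functions $\circ$ hitting times
\end{abstract}

\maketitle

\section{Introduction}

In an ordinary network of infinite-server queues, stability is hardly an issue: it is enough that every client eventually leaves. This changes once entire queues can be moved, erased or copied in a single event, as happens in models with failures, rerouting or replication. Copying may outpace service, and a stability condition is needed.

\vb

{\it Scope, object of study.} We consider the model of Fiems, Mandjes and Patch \cite{FMP}. Its rates depend on a finite irreducible Markovian environment, and each transition of the environment replaces the population vector $\bs m$ by $A\bs m$, for a nonnegative integer matrix $A$. The stability theorem \cite[Prop.~3]{FMP} says that the network is ergodic if $\omega<0$, where $\omega$ is the spectral abscissa of the matrix that governs the mean queue lengths.

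\vb

{\it Contributions.} We give a simpler proof of this theorem, in its full generality. When $\omega<0$, the network {\it without arrivals} has a Lyapunov function $U$ that is affine in the population. We show that, once $U$ is suitably scaled and $c$ is large,
\[W=U+c\,(1-\e^{-U})\]
has drift at most $-1$ in the network {\it with arrivals}, in all states but one. The reason is that scaling $U$ up strengthens the negative drift of $1-\e^{-U}$ relative to $\e^{-U}$, whereas an arrival can never add more than $\e^{-U}$.

The same function shows that there is only one closed class, and that the mean time to empty the network is at most linear in the initial population. The first of these points is not addressed in \cite{FMP}. It needs an argument, because the chain can be reducible (Section~\ref{retrial}).

\vb

{\it Literature.} The proof in \cite{FMP} starts from partial differential equations for the transforms. These yield differential equations for the means, whose solution is estimated in norm so that Foster's criterion \cite[Prop.~I.5.3]{Asm} applies to a skeleton chain with a large time step. A criterion of the same form appears in \cite[Prop.~4.3]{CM} for a related dissemination model. In discrete time, limit laws for branching processes with immigration in a random environment were obtained by Key \cite{Key}.

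The shortest alternative route known to us uses a linear Lyapunov function. Such functions are standard for positive Markov jump linear systems \cite{BC} and for reaction networks \cite{GBK,Xu}. Closest to our setting is the work of Cappelletti, Howells and Xu \cite{CHX}, who use weights that depend on the environment, in a model where a switch leaves the population unchanged. The linear part of our $U$ is this known construction. By itself it gives negative drift only outside a finite set. One must then pass from the finite set to a single state, a step contained in Foster's criterion, and separately show that the closed class is unique. (The conclusions of \cite{CHX} hold class by class, and \cite{Xu} studies the classes in a separate argument.) In our proof the one inequality \eqref{barrier} replaces both steps. Exponential barriers are a classical device, used for instance to bound exit times of diffusions \cite[Section~5.7]{KS}. Our contribution is to use one to absorb the arrivals.

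\vb

{\it Organization.} Section~\ref{analysis} contains the model and the proof, Section~\ref{examples} gives two examples, and Section~\ref{disc} concludes.

\section{Analysis}\label{analysis}
We describe the model, compute one drift, and prove the theorem. A final subsection, not needed for stability, recovers the transform and moment equations of \cite{FMP}.

\subsection{Model}\label{model}
There are $N$ queues, with population vector $\bs M(t)\in{\mathbb N}_0^N$, and an environment $X(t)\in{\mathscr I}:=\{1,\ldots,I\}$. Let $\bs e_1,\ldots,\bs e_N$ be the unit vectors, $\bs e_0:=\bs 0$, and $|\bs m|:=m_1+\cdots+m_N$. From the state $z=(\bs m,i)$, the Markov chain $\bs Z(t):=(\bs M(t),X(t))$ makes the following transitions.
\begin{itemize}
\item[$\circ$] {\it Arrivals:} to $(\bs m+\bs e_n,i)$ at rate $\lambda_n^{(i)}$, for $1\leqslant n\leqslant N$.
\item[$\circ$] {\it Service completions:} to $(\bs m-\bs e_n+\bs e_{n'},i)$ at rate $m_n\mu_{nn'}^{(i)}$, for $1\leqslant n\leqslant N$ and $0\leqslant n'\leqslant N$.
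\item[$\circ$] {\it Multiplicative transitions:} to $(A_{ij}^{(k)}\bs m,j)$ at rate $\alpha_{ij}^{(k)}$, for $j\in{\mathscr I}$ (possibly $j=i$) and $1\leqslant k\leqslant K_{ij}$. Each $A_{ij}^{(k)}$ is an $N\times N$ matrix with entries in ${\mathbb N}_0$.
\end{itemize}
All rates are nonnegative, and the environment, which is itself a Markov chain, is assumed irreducible. Put
\[L:=\max_{i}\sum_{n}\lambda_n^{(i)},\qquad \bar\alpha_i:=\sum_{j,k}\alpha_{ij}^{(k)}.\]
The arrivals and multiplicative transitions can be obtained by thinning a Poisson process $R(\cdot)$ of rate $L+\max_i\bar\alpha_i$. Between two epochs of $R(\cdot)$ the total population does not grow, so the chain stays in a finite set. Hence $\bs Z$ does not explode.

We call $\bs Z$ {\it ergodic} if it has exactly one closed communicating class, this class is positive recurrent, and from every initial state the law of $\bs Z(t)$ converges in total variation to the unique stationary distribution. For an irreducible chain this is the usual notion.

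\subsection{Drift of the population}
The drift of a function $f$ is the finite sum
\[Qf(z):=\sum_{\text{transitions }z\to z'}(\text{rate})\cdot\big(f(z')-f(z)\big).\]
We write $Q_0f(z)$ for the same sum with the arrivals left out.

Let $\bs x(\bs m,i)\in{\mathbb R}^{IN}$ consist of $I$ blocks of length $N$, the $i$-th being $\bs m$ and the others $\bs 0$. Define the $N\times N$ matrices ${\mathscr M}_i$, and the matrix $B$ with blocks $B_{ji}$, by
\[{\mathscr M}_i\,\bs m:=\sum_{n=1}^N\sum_{n'=0}^N m_n\mu_{nn'}^{(i)}(\bs e_{n'}-\bs e_n),\qquad
B_{ji}:=\sum_{k}\alpha_{ij}^{(k)}A_{ij}^{(k)}+1\{i=j\}\big({\mathscr M}_i-\bar\alpha_i{\mathbb I}_N\big).\]
This $B$ is the matrix ${\mathscr M}+{\mathscr A}$ of \cite{FMP}, and its off-diagonal entries are nonnegative. The list of transitions gives
\begin{equation}\label{lin}
Q_0\bs x(\bs m,i)=\bs x({\mathscr M}_i\bs m,i)+\sum_{j,k}\alpha_{ij}^{(k)}\Big(\bs x\big(A_{ij}^{(k)}\bs m,j\big)-\bs x(\bs m,i)\Big)=B\,\bs x(\bs m,i).
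\end{equation}

\subsection{Stability}\label{stab}
Let $\omega$ be the largest real part of an eigenvalue of $B$. Fix the state $o:=(\bs 0,1)$ and put $\tau:=\inf\{t\geqslant0:\bs Z(t)=o\}$.

We use the basic limit theorem for Markov chains \cite[Sections 3.5--3.6]{Nor}: if an irreducible chain on a countable set has a state with finite mean return time, then it is positive recurrent, it has a stationary distribution, and its transition probabilities converge to that distribution. We also use the following standard bound.

\begin{lemma}\label{hit}
If $W\geqslant0$ and $QW(z)\leqslant-1$ for all $z\ne o$, then $\E_z\tau\leqslant W(z)$ for all $z$.
\end{lemma}

\begin{proof}
Let $T_r$ be the time of the $r$-th jump and $u_r(z):=\E_z\min\{\tau,T_r\}$, so that $u_0=0$ and $u_r(o)=0$. For $z\ne o$, the rates $q(z,z')$ to the states $z'\ne z$ have a positive sum $q(z)$, since $QW(z)\ne0$. If $u_r\leqslant W$, then conditioning on the first jump gives
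\[u_{r+1}(z)=\frac{1+\sum_{z'\ne z}q(z,z')\,u_r(z')}{q(z)}\leqslant W(z)+\frac{1+QW(z)}{q(z)}\leqslant W(z).\]
So $u_r\leqslant W$ for all $r$. Now let $r\to\infty$, using $T_r\to\infty$.
\end{proof}

\begin{proposition}\label{main}
If $\omega<0$, then $\bs Z$ is ergodic. Moreover, there is then a constant $C$ such that $\E_{(\bs m,i)}\tau\leqslant C(1+|\bs m|)$ for all $(\bs m,i)$.
\end{proposition}

\begin{proof}
{\it The function $U$.} The matrix $\e^{Bt}=\e^{-st}\e^{(B+s{\mathbb I})t}$ is nonnegative for $t\geqslant0$, as $B+s{\mathbb I}$ is nonnegative for large $s$. Since $\omega<0$, it decays exponentially. Hence $\bs v:=\int_0^\infty \e^{B^{\rm T}t}\bs 1\,{\rm d}t$ is nonnegative and satisfies $B^{\rm T}\bs v=-\bs 1$. By \eqref{lin}, $Q_0\langle\bs v,\bs x\rangle=-|\bs m|$.

Let $h(\bs m,i)$ be the mean time the environment needs to reach $1$ from $i$; it is finite, and zero for $i=1$. First-step analysis gives $Q_0h=-1$ when $i\ne1$, while $Q_0h$ equals a constant $d\geqslant0$ when $i=1$. Put
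\[U:=(L+1)\big((d+1)\langle\bs v,\bs x\rangle+h\big)\geqslant0.\]
A state $z\ne o$ has $i\ne1$ or $|\bs m|\geqslant1$, and therefore
\begin{equation}\label{free}
Q_0U(z)\leqslant-(L+1)\max\{1,|\bs m|\},\qquad z\ne o.
\end{equation}

{\it The arrivals.} These have total rate at most $L$, and each raises $U$ by at most $b:=(L+1)(d+1)\|\bs v\|_\infty$. So \eqref{free} gives
\begin{equation}\label{far}
QU(z)\leqslant L(b-|\bs m|)-1,\qquad z\ne o.
\end{equation}
Now let $G:=1-\e^{-U}$. A transition from $z$ that changes $U$ by $\delta\in{\mathbb R}$ changes $G$ by $\e^{-U(z)}(1-\e^{-\delta})$. We use $1-\e^{-\delta}\leqslant1$ for the arrivals and $1-\e^{-\delta}\leqslant\delta$ for all other transitions. With \eqref{free}, this gives
\begin{equation}\label{barrier}
QG(z)\leqslant \e^{-U(z)}\big(L+Q_0U(z)\big)\leqslant-\e^{-U(z)},\qquad z\ne o.
\end{equation}
Only finitely many states have $|\bs m|<b$, so there is a $c\geqslant0$ with $c\,\e^{-U(z)}\geqslant L(b-|\bs m|)$ for all $z$. By \eqref{far} and \eqref{barrier}, the function $W:=U+cG\geqslant0$ satisfies $QW(z)\leqslant-1$ for all $z\ne o$. Lemma~\ref{hit} yields $\E_z\tau\leqslant U(z)+c$, which is the stated bound.

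{\it Conclusion.} Every state leads to $o$, so the states reachable from $o$ form the only closed class. Either $o$ is absorbing, or it is left for one of finitely many states and so has finite mean return time. Thus, trivially or by the limit theorem, the class is positive recurrent and the law of the chain started at $o$ converges to a stationary distribution. Since $\tau<\infty$ almost surely, the strong Markov property gives the same limit from every state, and the stationary distribution is therefore unique. On a countable set, pointwise convergence to a probability distribution is convergence in total variation.
\end{proof}

\begin{remark}
The arrival rates entered only through the bound $L$ on their sum. Proposition~\ref{main} therefore also holds for population-dependent rates $\lambda_n(\bs m,i)$, provided they are bounded. This covers balking and admission control, for which the equations for the means are in general not closed.\hfill$\Diamond$
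\end{remark}

\subsection{Transforms and moments}
For completeness we recover \cite[Props.~1 and 2]{FMP}. The calculation is that of \cite{FMP}, phrased in terms of $Q$. Fix an initial state $z=(\bs m,i)$. For $\bs\vt\in(-\infty,0]^N$ put $\vt_0:=0$ and
\[\varphi_j(\bs\vt,t):=\E\big(\e^{\langle\bs\vt,\bs M(t)\rangle}1\{X(t)=j\}\big),\qquad
\bar{\bs M}(t):=\E\,\bs x(\bs Z(t)),\qquad \bs\lambda^{(j)}:=[\lambda^{(j)}_n]_{n=1}^N.\]

\begin{proposition}
For any value of $\omega$, and with one-sided derivatives on the boundary,
\begin{align*}
\frac{\partial\varphi_j}{\partial t}&=\sum_{n=1}^N\lambda_n^{(j)}(\e^{\vt_n}-1)\varphi_j
+\sum_{n=1}^N\sum_{n'=0}^N\mu_{nn'}^{(j)}(\e^{\vt_{n'}-\vt_n}-1)\frac{\partial\varphi_j}{\partial\vt_n}\\
&\qquad+\sum_{l,k}\alpha_{lj}^{(k)}\varphi_l\big((A_{lj}^{(k)})^{\rm T}\bs\vt,t\big)-\bar\alpha_j\varphi_j,\\
\bar{\bs M}'(t)&=B\bar{\bs M}(t)+\sum_{j}{\mathbb P}(X(t)=j)\,\bs x(\bs\lambda^{(j)},j).
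\end{align*}
\end{proposition}

\begin{proof}
Let $a\geqslant2$ bound the column sums of all the matrices $A_{lj}^{(k)}$. Then $\sup_{s\leqslant t}|\bs M(s)|\leqslant(|\bs m|+1)\,a^{R(t)}$, which has finite moments of all orders. If $f$ grows at most polynomially, then so does $Qf$, and
\[\E f(\bs Z(t))=f(z)+\int_0^t\E\,Qf(\bs Z(s))\,{\rm d}s.\]
Indeed, the corresponding identity for the chain stopped when its population first exceeds $r$ is the forward equation of a finite chain, and dominated convergence lets $r\to\infty$. The integrand is continuous, by dominated convergence and because a fixed time is almost surely not a jump time. Now differentiate, taking $f(\bs m',l)=\e^{\langle\bs\vt,\bs m'\rangle}1\{l=j\}$ for the first equation, and $f=\bs x$ together with \eqref{lin} for the second.
\end{proof}

\section{A single queue, a retrial queue}\label{examples}
Both examples come from \cite{FMP}. The first makes $W$ explicit, and the second shows that irreducibility can fail when $\omega<0$.

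\subsection{Single queue}
Let $N=I=1$, with arrival rate $\lambda$, service rate $\mu$, and jumps $m\to a_km$ at rates $\alpha_k$. Then $\omega=\sum_k\alpha_k(a_k-1)-\mu$. If $\omega<0$, we have $h=0$, $d=0$ and $U(m)=bm$ with $b=(\lambda+1)/|\omega|$. The choice $c=\lambda b\,\e^{b^2}$ is admissible, so the mean time to empty the queue from level $m$ is at most
\[W(m)=bm+\lambda b\,\e^{b^2}\big(1-\e^{-bm}\big).\]

\subsection{Retrial queue}\label{retrial}
In \cite[Section~4.1]{FMP} a station alternates between being up and down. When it fails, its clients move to a retrial pool, which also receives the arrivals during the down-time. Clients in the pool may renege, or return to the station when it is up. Suppose all these rates, and the service rate, are positive.

No client is ever copied, so $B^{\rm T}$ is the generator of the environment together with the position of one client, killed when the client leaves. The client leaves almost surely from every state, so $\omega<0$ and Proposition~\ref{main} applies. Yet the chain is reducible, since a state in which the station is down and occupied cannot be reached from $o$. The proof did not require us to identify such states.

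\section{Discussion and concluding remarks}\label{disc}
The proof keeps the two parts of the dynamics apart. The condition $\omega<0$ is used once, to produce the vector $\bs v$ for the network without arrivals. The arrivals affect only the scale of $U$ and the constant $c$, which explains why their rates are absent from the stability condition.

\vb

{\it Future research.} As in \cite{FMP}, the condition $\omega<0$ is shown to be sufficient, and we make no claim of necessity. Our constant $c$ is also crude: for the single queue with fixed $\omega$, its logarithm grows quadratically in $\lambda$. It would be of interest to find a correction that gives the right order of the mean emptying time for large arrival rates.

\end{document}
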